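\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\st}[1]{\mathcal{#1}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\Clop}{\mathrm{Clop}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\ZFA}{\mathbf{ZFA}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\title{On amenability of tractable constraint satisfaction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Przybylek proved that the automorphism group of a countable structure is extremely amenable if and only if every solvable finite-domain constraint satisfaction problem definable over the structure has a solution definable from the same parameters. This condition ranges over all finite templates. We determine which templates it needs, and what it expresses for the others. (1) We characterise the countable structures over which the condition holds for all tractable (that is, Taylor) templates. It suffices to test templates of bounded width and linear equations over prime fields, and we translate both tests into properties of the automorphism group. (2) We construct a finitely bounded homogeneous structure over which the condition holds exactly for the tractable templates, although no open subgroup of its automorphism group is amenable. (3) We obtain a dichotomy: a class of templates characterises extreme amenability if it contains a non-Taylor template, and otherwise it does not even force amenability.
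\end{abstract}

\section{Introduction}
\label{s:introduction}

A \emph{template} is a non-empty finite structure $\st D$ over a finite relational signature. An \emph{instance} of its constraint satisfaction problem (CSP) is a structure $\st V$ over the same signature. The elements of $\st V$ are the variables, the tuples in its relations are the constraints, and a \emph{solution} is a homomorphism $\st V\to\st D$. Bulatov \cite{Bul} and Zhuk \cite{Zhuk20} showed that an algebraic condition, recalled in Section~\ref{s:zfa}, divides templates into \emph{tractable} ones, whose finite instances are solvable in polynomial time, and \emph{hard} ones, for which the problem is NP-complete. We use both words in the algebraic sense, so nothing below depends on whether $\mathrm P=\mathrm{NP}$.

An infinite instance may still have a finite description, for example when it is definable over a countable structure $\st A$ of atoms. Klin, Kopczy\'nski, Ochremiak and Toru\'nczyk \cite{KKOT} solved such instances over the ordered rationals by showing that the following statement holds there for every template $\st D$.

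\begin{axiom}[DEF-CSP($\st D$)]
If an instance of $\st D$ is definable from a finite set $A_0$ of atoms and has a solution, then it has an $A_0$-equivariant solution.
\end{axiom}

Przybylek \cite{Prz} proved that DEF-CSP($\st D$) holds over $\st A$ \emph{for all} $\st D$ if and only if $\Aut(\st A)$ is extremely amenable. His argument passes through the Boolean prime ideal theorem, and so through a hard template. In familiar cases a far simpler template is enough to refute extreme amenability.

\begin{example}[2-colourability]
Over an infinite set with equality only, take the graph whose vertices are the pairs $(a,b)$ with $a\neq b$, and join $(a,b)$ to $(b,a)$. The graph is 2-colourable. Its vertices form one orbit, so no 2-colouring is equivariant.
\end{example}

One may therefore ask whether tractable templates always suffice and, if they do not, what the axiom says about them.

The closest earlier work concerns the compactness principle $K_{\st D}$, which states that an instance of $\st D$ is solvable whenever its finite parts are \cite{RTW}. K\'atay, T\'oth and Vidny\'anszky \cite{KTV} proved that over ZF the principle $K_{\st D}$ is equivalent to the prime ideal theorem if $\st D$ is hard. They also built a model in which $K_{\st D}$ holds exactly for tractable $\st D$. That model does not answer our question. Its atoms form one cycle of each prime length, so all definable instances are finite, and DEF-CSP($\st D$) fails there for the tractable template of 2-colourability. Li, Shah, Snodgrass, Thornton and Zhou \cite{LSSTZ} identified the principles $K_{\st D}$ provable in ZF and separated several tractable ones, and Bodor \cite{Bod} studied promise versions.

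We prove the following.
\begin{itemize}
\item Over an arbitrary countable structure, DEF-CSP($\st D$) holds for all tractable $\st D$ if and only if it holds for templates of bounded width and for linear equations over prime fields. The first condition is equivalent to a property of invariant graphs, which we call the \emph{screen property}. The second is equivalent to amenability with coefficients in each $\F_p$ (Theorem~\ref{t:char}).
\item There is a finitely bounded homogeneous structure over which DEF-CSP($\st D$) holds if and only if $\st D$ is tractable, and whose automorphism group has no amenable open subgroup (Theorem~\ref{t:example}).
\item In the theorem of \cite{Prz}, the class of all templates can be replaced by a class $\st T$ if and only if $\st T$ contains a hard template (Theorem~\ref{t:dichotomy}).
\end{itemize}
That a single hard template suffices is the equivariant counterpart of a result of \cite{KTV}. The new part of the dichotomy is the converse.

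Section~\ref{s:zfa} recalls sets with atoms and the algebra that we need. Section~\ref{s:axiom} proves the characterisation theorem, in a form that keeps track of the primes involved. Section~\ref{s:nonamenable} constructs the non-amenable example, and also shows that every set of primes occurs. We work in ZFC throughout.

\section{Set theory with atoms}
\label{s:zfa}

Let $\st A$ be a countable structure and let $G=\Aut(\st A)$. The pointwise stabilisers $G_{(A_0)}$ of finite sets $A_0\subseteq A$ form a basis of neighbourhoods of the identity in $G$. As in \cite{Prz}, we write $\ZFA(\st A)$ for the universe of sets with atoms from $A$ whose stabilisers are hereditarily open. Such a set is \emph{$A_0$-equivariant} if it is fixed by $G_{(A_0)}$, and \emph{definable from $A_0$} if it moreover has finitely many $G_{(A_0)}$-orbits. An instance is definable if its sets of variables and constraints are. ``Solvable'' always refers to arbitrary solutions, which need not lie in $\ZFA(\st A)$.

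\begin{axiom}[ZFA-CSP($\st D$)]
For every finite $A_0\subseteq A$, every solvable $A_0$-equivariant instance of $\st D$ has an $A_0$-equivariant solution.
\end{axiom}

\begin{remark}
In both axioms the solution uses the same parameters as the instance. The characterisation in \cite{Prz} needs this reading, because with extra parameters every finite structure would satisfy the axioms. Theorem~\ref{t:example} holds under either reading.
\end{remark}

A \emph{$G$-set} is a set with an action of $G$ whose point stabilisers are open. A \emph{$G$-instance}, \emph{$G$-graph} or \emph{$G$-poset} is a structure of the given kind on a $G$-set, with invariant relations.

\begin{lemma}\label{l:forms}
Each of DEF-CSP($\st D$) and ZFA-CSP($\st D$) is equivalent to the statement
\begin{equation}\tag{$*$}
\text{every solvable $G$-instance of $\st D$ has a $G$-invariant solution.}
\end{equation}
It suffices to check $(*)$ on instances with finitely many orbits of variables and constraints.
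\end{lemma}
\begin{proof}
A $G$-instance $\st V$ is the directed union of its $G$-subinstances with finitely many orbits of variables and constraints. The invariant maps $V\to D$ that solve a given subinstance form a closed subset of $D^V$, so the last claim follows by compactness. If a subgroup $H$ contains the stabiliser of a tuple $\bar a$ of atoms, then $G/H$ is isomorphic to the orbit of the set $H\bar a$. Hence these subinstances are isomorphic to instances definable from $\emptyset$, and DEF-CSP($\st D$) implies $(*)$.

Assume $(*)$, let $H=G_{(A_0)}$, and let $\st V$ be a solvable $H$-instance. The induced $G$-instance $G\times_H\st V$ is a disjoint union of copies of $\st V$, so it is solvable. A $G$-invariant solution restricts to an $H$-invariant solution of $\st V$. This gives ZFA-CSP($\st D$), of which DEF-CSP($\st D$) is a special case.
\end{proof}

A \emph{flow} is a non-empty compact Hausdorff space with a continuous action of $G$. The group is \emph{extremely amenable} if every flow has a fixed point, and \emph{amenable} if every flow has an invariant Borel probability measure. A \emph{Stone flow} is a zero-dimensional flow. The universal minimal flow of $G$ is a Stone flow, so extreme amenability can be tested on Stone flows \cite{Pes,KPT}. We write $\Clop(X)$ for the Boolean algebra of clopen subsets of $X$. For a Stone flow $X$ it is a $G$-set.

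We now turn to templates. Homomorphically equivalent templates satisfy $(*)$ together, so we may replace a template by its core. A \emph{polymorphism} of $\st D$ is a homomorphism $\st D^I\to\st D$, where $I$ is a non-empty finite set. We write $\mathbf D$ for the algebra of idempotent polymorphisms of the core of $\st D$. A \emph{weak near-unanimity operation} (WNU) is an idempotent operation $w$ of arity at least $3$ with
\[
w(y,x,\dots,x)=w(x,y,x,\dots,x)=\dots=w(x,\dots,x,y).
\]
An idempotent algebra is \emph{$p$-affine} if its universe can be identified with $\F_p^d$, $d\geq1$, in such a way that $x-y+z$ is a term operation and all operations preserve the relation $x_1+x_2=x_3+x_4$. Its operations are then additive, so they have the form
\begin{equation}\label{e:affine}
\textstyle\sum_i M_ix_i,\qquad\text{where the $M_i$ are matrices with }\sum_iM_i=\mathrm{Id}.
\end{equation}

\begin{definition}[Tractable template]
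A template $\st D$ is \emph{tractable} if $\mathbf D$ has a WNU, and \emph{hard} otherwise. A prime $p$ is a \emph{prime of $\st D$} if some subalgebra of $\mathbf D$ has a $p$-affine quotient. For a set $\pi$ of primes, $\st T_\pi$ is the class of tractable templates all of whose primes lie in $\pi$.
\end{definition}

\begin{example}[Linear equations]
The polymorphisms of $\Lin_p=(\F_p;\,x+y=z,\,x=1)$ are the affine combinations. Hence $\Lin_p$ is tractable and its only prime is $p$.
\end{example}

\begin{example}[Bounded width]\label{e:bw}
The class $\st T_\emptyset$ consists of the templates of bounded width, that is, those solved by local consistency checking \cite{BK,Zhuk21}. A template with WNU polymorphisms of all arities $k\geq3$ belongs to $\st T_\emptyset$. Indeed, its core inherits such operations, and a WNU of the form \eqref{e:affine} has all $M_i$ equal, which is impossible when $p$ divides its arity.
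\end{example}

We need one known theorem for each kind of template.

\begin{theorem}[\cite{MM,BOP}]\label{t:bop}
If $\st D$ is hard, then one can assign to every polymorphism $f\colon D^I\to D$ a coordinate $\xi(f)\in I$ with the following property: if $\alpha\colon I\to J$ and $f'(x)=f(x\circ\alpha)$ for all $x\in D^J$, then $\xi(f')=\alpha(\xi(f))$.
\end{theorem}

A relation $R\subseteq E^n$ is \emph{subdirect} if it projects onto $E$ in each coordinate.

\begin{theorem}[Zhuk \cite{Zhuk21}]\label{t:zhuk}
Let $\mathbf E$ be a finite idempotent algebra with a WNU and at least two elements. Then $\mathbf E$ has a $p$-affine quotient for some prime $p$, or there is a non-empty family $\st S$ of non-empty proper subuniverses of $\mathbf E$ such that for every $B\in\st S$:
\begin{enumerate}
\item[(a)] if $R\leq\mathbf E^2$ is subdirect, then the first projection of $R\cap(E\times B)$ belongs to $\st S\cup\{E\}$;
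\item[(b)] if $R\leq\mathbf E^n$ is subdirect, $n\geq3$, and $R$ meets $B^{i-1}\times E\times B^{n-i}$ for every $i$, then $R$ meets $B^n$.
\end{enumerate}
\end{theorem}

This combines Theorem~3.3, Lemma~3.4 and Theorem~3.5(2),(3) of \cite{Zhuk21}. If $\mathbf E$ has a non-trivial binary absorbing subuniverse, with term $t$, then $\st S$ consists of all non-trivial subuniverses absorbing with $t$. Failing that, it consists of the non-trivial central subuniverses and, if there are none, of the non-trivial PC subuniverses.

\section{The axiom for tractable templates}
\label{s:axiom}

We introduce two weakenings of extreme amenability. The first is a form of amenability with values in a field, which for locally compact groups goes back to Schikhof \cite{Sch}; see also \cite{FF}.

\begin{definition}[$p$-amenable group]
A \emph{measure} on a Stone flow $X$ with values in a ring $R$ is a finitely additive map $\mu\colon\Clop(X)\to R$ with $\mu(X)=1$. The group $G$ is \emph{$p$-amenable} if every Stone flow has an invariant measure with values in $\F_p$.
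\end{definition}

The second concerns undirected graphs without loops. Write $N(u)$ for the set of neighbours of a vertex $u$, and write $u\Rightarrow u'$ if $N(u')\subseteq N(u)$. It helps to think of vertices as statements and of edges as contradictions between them.

\begin{definition}[Screen]
A \emph{screen} in a graph is a non-empty finite set $C$ of vertices such that for every vertex $u$ with a neighbour in $C$ there is $u'\in C$ with
\[
u\Rightarrow u'\qquad\text{and}\qquad N(u')\cap C=N(u)\cap C.
\]
The group $G$ has the \emph{screen property} if every screen in every $G$-graph contains a vertex whose orbit is an independent set.
\end{definition}

\begin{example}
A finite connected component is a screen. In the disjointness graph on the non-zero elements of a Boolean algebra, the elements other than $0$ and $1$ of a finite subalgebra with at least two atoms form a screen. Here $u'$ is the least element of the subalgebra above $u$.
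\end{example}

\begin{remark}\label{r:maximal}
A maximal independent set $I$ is closed under $\Rightarrow$: if $u\in I$ and $u\Rightarrow u'$, then $u'$ has no neighbour in $I$. It also meets every screen $C$: a vertex of $C\setminus I$ has a neighbour $u\in I$, and then $u'\in C\cap I$.
\end{remark}

We begin with the necessary conditions. Part (a) of the next theorem is the equivariant counterpart of the hard case of \cite{KTV}; for the link between prime ideals and extreme amenability see Blass \cite{Bla}.

\begin{theorem}[DEF-CSP implies $p$-amenability]\label{t:necessary}
Assume that DEF-CSP($\st D$) holds over $\st A$.
\begin{enumerate}
\item[(a)] If $\st D$ is hard, then $G$ is extremely amenable.
\item[(b)] If $p$ is a prime of $\st D$, then $G$ is $p$-amenable.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume that $\st D$ is a core, and let $X$ be a Stone flow. The continuous functions $X\to D$, with relations defined pointwise, form a $G$-instance. Evaluation at any point solves it, so it has an invariant solution $s$. On constant functions $s$ is an endomorphism of $\st D$, hence an automorphism. After composing with the inverse, we may assume that it is the identity. For a finite partition $P$ of $X$ into non-empty clopen sets, the restriction of $s$ to functions constant on the cells of $P$ is then an idempotent polymorphism $s_P\colon D^P\to D$.

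(a) Theorem~\ref{t:bop} selects a cell $\xi(s_P)$ of every $P$. If $P'$ refines $P$, then $\xi(s_{P'})\subseteq\xi(s_P)$, so the selected cells have exactly one common point. Invariance of $s$ gives $\xi(s_{gP})=g\,\xi(s_P)$, so this point is fixed.

(b) Let $q\colon\mathbf E\to\F_p^d$ be a $p$-affine quotient of a subalgebra of $\mathbf D$, and let $r$ be a set-theoretic section of $q$. For $U\in\Clop(X)$ and $a\in\F_p^d$, let $f_{U,a}$ be the function equal to $r(a)$ on $U$ and to $r(0)$ elsewhere. Put $M_U(a)=q(s(f_{U,a}))$. If $U$ is a union of cells of $P$, then $M_U$ is the sum of the matrices that \eqref{e:affine} assigns to these cells in the operation induced by $s_P$. Hence $M_U$ is a matrix that depends additively on $U$, and $M_X=\mathrm{Id}$. Invariance of $s$ gives $M_{gU}=M_U$. The top left entry of $M_U$ is the required measure.
\end{proof}

The next proof rests on the fact that choosing compatible vertices from screens is a problem of bounded width.

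\begin{theorem}[DEF-CSP implies the screen property]\label{t:screen}
If DEF-CSP($\st D$) holds over $\st A$ for all $\st D$ of bounded width, then $G$ has the screen property.
\end{theorem}
\begin{proof}
Let $\{c_1,\dots,c_n\}$ be a screen in a $G$-graph, and let $V$ be the orbit of the tuple $\bar c=(c_1,\dots,c_n)$. Every $v\in V$ enumerates a screen, and all of them induce the same graph on the index set $\{1,\dots,n\}$. Let $\st I$ be the family of independent sets of this finite graph. For $v,w\in V$, let $R_{v,w}$ consist of the pairs $(x,y)\in\st I^2$ such that for all $i,j$:
\begin{itemize}
\item if $i\in x$ and $v_i\Rightarrow w_j$, then $j\in y$;
\item if $j\in y$ and $w_j\Rightarrow v_i$, then $i\in x$.
\end{itemize}
Let $\st D$ have the universe $\st I\setminus\{\emptyset\}$, and as relations the finitely many distinct restrictions of the $R_{v,w}$. Imposing $R_{v,w}$ on each pair $(v,w)$ turns $V$ into a $G$-instance. By Remark~\ref{r:maximal}, any maximal independent set $I$ gives a solution $v\mapsto\{i: v_i\in I\}$.

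These relations have the following property.
\begin{equation}\tag{$\dagger$}
\text{If $(x,y)\in R_{v,w}$, $j\in y$, and $v_i$ is adjacent to $w_j$, then $i$ has a neighbour in $x$.}
\end{equation}
Indeed, as $v$ enumerates a screen, there is $k$ such that $w_j\Rightarrow v_k$ and $v_k$ is adjacent to $v_i$. Then $k\in x$.

Define operations on $\st I$ by
\begin{align*}
x\circ z&=x\cup\{i\in z: i\text{ has no neighbour in }x\},\\
m_k(x_1,\dots,x_k)&=\{i: i\in x_l\text{ for more than $k/2$ indices $l$}\}.
\end{align*}
Both return independent sets; for $m_k$ this is because any two elements of the result lie in a common $x_l$. The operation $m_k$ preserves $R_{v,w}$, since the relation is a conjunction of implications between memberships.

To see that $\circ$ preserves $R_{v,w}$, let $(x,y),(z,t)\in R_{v,w}$, let $i\in x\circ z$, and let $v_i\Rightarrow w_j$. If $i\in x$, then $j\in y$. Otherwise $i\in z$, so $j\in t$, and $i$ has no neighbour in $x$. By $(\dagger)$, $v_i$ is adjacent to no $w_l$ with $l\in y$. Since $N(w_j)\subseteq N(v_i)$, neither is $w_j$. In both cases $j\in y\circ t$. The second condition is symmetric.

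For $k\geq3$ put
\[
w_k(x_1,\dots,x_k)=(\cdots((m_k(x_1,\dots,x_k)\circ x_1)\circ x_2)\cdots)\circ x_k.
\]
The result is non-empty whenever $x_1$ is, so $w_k$ is a polymorphism of $\st D$. If one argument is $y$ and the others are $x$, then $m_k$ returns $x$ and $w_k$ returns $x\circ y$, regardless of the position of $y$. As $x\circ x=x$, the operation $w_k$ is a WNU. By Example~\ref{e:bw}, $\st D$ has bounded width.

Our instance therefore has an invariant solution. It is constant, say with value $x$. Let $i\in x$ and $g\in G$. Since $(x,x)\in R_{\bar c,g\bar c}$ and $x$ is independent, $(\dagger)$ shows that $c_i$ is not adjacent to $gc_i$. So the orbit of $c_i$ is independent.
\end{proof}

\begin{theorem}[Screens and measures imply DEF-CSP]\label{t:sufficient}
Let $\st D$ be tractable. If $G$ has the screen property and is $p$-amenable for every prime $p$ of $\st D$, then DEF-CSP($\st D$) holds over $\st A$.
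\end{theorem}
\begin{proof}
Assume that $\st D$ is a core, and let $\st V$ be a solvable $G$-instance. Its solutions form a non-empty closed $G$-invariant subalgebra of $\mathbf D^V$. By compactness and Zorn's lemma, this contains a minimal such subalgebra $Y$. We show that $Y$ is a single point, which is then an invariant solution.

Suppose not. Then for some variable $v$ the subalgebra $E=\{y(v):y\in Y\}$ of $\mathbf D$ has at least two elements. Let $O$ be the orbit of $v$. The projection of $Y$ to each $w\in O$ is also $E$. We shall find a proper subuniverse $B$ of $\mathbf E$ such that
\begin{equation}\label{e:goal}
\text{for every finite $S\subseteq O$ there is $y\in Y$ with $y(S)\subseteq B$.}
\end{equation}
By compactness, $\{y\in Y:y(O)\subseteq B\}$ is then non-empty. It is a proper closed invariant subalgebra of $Y$, which contradicts minimality. We distinguish the two cases of Theorem~\ref{t:zhuk}.

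\emph{Case 1: there is a $p$-affine quotient $q\colon\mathbf E\to\F_p^d$.} Then $p$ is a prime of $\st D$, so the Stone flow $Y$ has an invariant measure $\mu$ with values in $\F_p$. By invariance, the vector
\[
e=\sum_{a\in\F_p^d}\mu\{y\in Y:q(y(w))=a\}\cdot a
\]
does not depend on $w\in O$. For finite $S\subseteq O$, the set $L=\{(q(y(w)))_{w\in S}:y\in Y\}$ is closed under $x-y+z$, so it is an affine subspace over $\F_p$. Weight each member of $L$ by the measure of its preimage in $Y$. The weights sum to $1$, and the resulting affine combination is $(e,\dots,e)$. Hence $(e,\dots,e)\in L$. So $B=q^{-1}(e)$ satisfies \eqref{e:goal}, and it is a proper subuniverse by idempotence.

\emph{Case 2: there is a family $\st S$ as in Theorem~\ref{t:zhuk}.} For $w\in O$ and $B\in\st S$, the set $[w,B]=\{y\in Y:y(w)\in B\}$ is non-empty. Form a $G$-graph on $O\times\st S$ by joining $(w,B)$ and $(w',B')$ when $[w,B]$ and $[w',B']$ are disjoint.

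We claim that $C=\{v\}\times\st S$ is a screen. Let $(w,B)$ have a neighbour in $C$, and put $B'=\{y(v):y\in[w,B]\}$. The neighbours of $(w,B)$ in $C$ are the $(v,B'')$ with $B''\cap B'=\emptyset$. In particular $B'\neq E$. Condition (a), applied to the projection of $Y$ to $(v,w)$, gives $B'\in\st S$. The vertex $(v,B')$ has the same neighbours in $C$ as $(w,B)$, and $[w,B]\subseteq[v,B']$ gives $(w,B)\Rightarrow(v,B')$. This proves the claim.

By the screen property, there is $B\in\st S$ such that the sets $[w,B]$, $w\in O$, intersect pairwise. If \eqref{e:goal} failed, a minimal counterexample $S$ would have at least three elements, and the projection of $Y$ to $S$ would violate condition (b).
\end{proof}

\subsection{Characterisation theorems}
\label{ss:characterisation}

\begin{theorem}[Characterisation theorem]\label{t:char}
Let $\st A$ be a countable structure and $\pi$ a set of primes. The following are equivalent:
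\begin{enumerate}
\item DEF-CSP($\st D$) holds over $\st A$ for every $\st D\in\st T_\pi$;
\item ZFA-CSP($\st D$) holds over $\st A$ for every $\st D\in\st T_\pi$;
\item DEF-CSP($\st D$) holds over $\st A$ for every $\st D$ of bounded width and for $\st D=\Lin_p$, $p\in\pi$;
\item $\Aut(\st A)$ has the screen property and is $p$-amenable for every $p\in\pi$.
\end{enumerate}
Moreover, DEF-CSP($\Lin_p$) alone is equivalent to $p$-amenability of $\Aut(\st A)$.
\end{theorem}
\begin{proof}
Lemma~\ref{l:forms} gives $(1)\Leftrightarrow(2)$, and (3) is a special case of (1). Theorems~\ref{t:necessary}(b) and~\ref{t:screen} give $(3)\Rightarrow(4)$, and Theorem~\ref{t:sufficient} gives $(4)\Rightarrow(1)$. One direction of the last statement is Theorem~\ref{t:necessary}(b). For the other, integrate each variable against an invariant $\F_p$-valued measure on the flow of solutions. The result is invariant, and it satisfies the equations by linearity.
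\end{proof}

For $\pi=\emptyset$ the theorem describes bounded width, and for the set of all primes it describes the tractable templates. Under the screen property the axiom can be decided one template at a time.

\begin{theorem}[The axiom for a single template]\label{t:single}
Suppose that $G$ has the screen property and is not extremely amenable. Let $\pi$ be the set of primes $p$ for which $G$ is $p$-amenable. Then DEF-CSP($\st D$) holds over $\st A$ if and only if $\st D\in\st T_\pi$.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{t:necessary} and~\ref{t:sufficient}.
\end{proof}

In examples it is enough to look at one flow. Call a Stone flow \emph{universal} if it has a continuous equivariant map into every Stone flow.

\begin{lemma}\label{l:test}
Let $X$ be a universal Stone flow of $G$.
\begin{enumerate}
\item[(a)] If $X$ has an invariant measure with values in $\F_p$, then $G$ is $p$-amenable.
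\item[(b)] If inclusion on $\Clop(X)$ extends to an invariant linear order, then $G$ has the screen property.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), push the measure forward. For (b), let $C$ be a screen in a $G$-graph $\Gamma$. Let $Z\subseteq2^\Gamma$ consist of the independent sets that are closed under $\Rightarrow$ and meet every translate of $C$. It is closed and invariant, and non-empty by Remark~\ref{r:maximal}. Take a continuous equivariant $\varphi\colon X\to Z$, and put $U_u=\{x:u\in\varphi(x)\}$ for each vertex $u$. Choose $c\in C$ with $U_c$ greatest in the linear order. The sets $U_u$, $u\in C$, cover $X$, so $U_c\neq\emptyset$.

Suppose that $c$ is adjacent to $gc$. There is $c'\in C$ adjacent to $c$ with $gc\Rightarrow c'$. Then $gU_c=U_{gc}\subseteq U_{c'}$. The set $U_{c'}$ is disjoint from $U_c$, hence different from it, and so $gU_c\leq U_{c'}<U_c$. But $c$ is also adjacent to $g^{-1}c$, so $g^{-1}U_c<U_c$ for the same reason. Applying $g$ gives $U_c<gU_c$, a contradiction.
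\end{proof}

Universal flows come from Ramsey expansions. A class of finite linearly ordered structures is \emph{Ramsey} if for all members $E,F$ and every $r$ there is a member $C$ such that each $r$-colouring of the copies of $E$ in $C$ is constant on the copies inside some copy of $F$. Kechris, Pestov and Todorcevic proved that the limit of a Ramsey Fra\"iss\'e class of such structures has an extremely amenable automorphism group \cite[Section~4]{KPT}. The next lemma is also essentially theirs \cite[Section~7]{KPT}.

\begin{lemma}\label{l:universal}
Let $(\st A,\rho)$ be a homogeneous expansion of a relational structure $\st A$ by finitely many relations $\rho$, and let $\Aut(\st A,\rho)$ be extremely amenable. Then the closure $X$ of the orbit $G\rho$, in the product topology, is a universal Stone flow.
\end{lemma}
\begin{proof}
Let $Z$ be a Stone flow, and let $z\in Z$ be fixed by $\Aut(\st A,\rho)$. A set $U\in\Clop(Z)$ is fixed by $G_{(S)}$ for some finite $S$. Suppose that $g\rho$ and $h\rho$ agree on $S$. By homogeneity, some $k\in\Aut(\st A,\rho)$ agrees with $h^{-1}g$ on $g^{-1}S$. Then $hkg^{-1}$ lies in $G_{(S)}$ and sends $gz$ to $hz$, so $gz\in U$ if and only if $hz\in U$. Hence there is a unique $U'\in\Clop(X)$ such that $g\rho\in U'$ exactly when $gz\in U$. The map $U\mapsto U'$ is an equivariant Boolean homomorphism, and its Stone dual maps $X$ to $Z$.
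\end{proof}

\section{The case of non-amenable atoms}
\label{s:nonamenable}

Our atoms will form a poset with no invariant linear extension. We add enough structure to compare sets of linear extensions, but too little to single one out. The construction is inspired by two permutation models: that of Mathias \cite{Mat}, built on a generic poset, and that of Felgner and Truss \cite{FT}, built on a generic linear extension of a Boolean algebra. A related phenomenon was found by Mottet \cite{Mot}: some promise problems derived from $(\mathbb Q,<)$ do not factor through any tractable finite template.

For a poset $(F,\prec)$, let $\Inc(F)$ be the set of ordered pairs of distinct incomparable elements, partially ordered by
\[
(x,y)\sqsubseteq(x',y')\quad\text{if}\quad x'\preceq x\text{ and }y\preceq y'.
\]
A linear extension that puts $x$ before $y$ then also puts $x'$ before $y'$. We use Szpilrajn's theorem in two forms: a linear extension of an induced subposet extends to one of the whole poset, and a partial order is the intersection of its linear extensions.

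\begin{definition}[Posets with ordered pairs]
The class $\st K$ consists of the finite structures $(F,\prec,\lhd)$, where $(F,\prec)$ is a poset and $\lhd$ is a linear order on $\Inc(F)$ extending $\sqsubseteq$, regarded as a relation of arity four. The class $\st K^*$ consists of members of $\st K$ equipped with a linear extension $<$ of $\prec$.
\end{definition}

The class $\st K$ is axiomatised by finitely many universal sentences, so it is finitely bounded. We also need auxiliary classes. For $N\geq1$, let $\st W_N$ consist of the finite posets with a linear extension $<$ and a weakly monotone \emph{weight} $w\colon\Inc(F)\to\{1,\dots,N\}$, encoded by $N$ binary relations.

Two simple constructions will recur. A monotone map from a subset of $\Inc(F)$ to a non-empty finite chain \emph{extends} to all of $\Inc(F)$: give each pair the largest value assigned at or below it, or the least element of the chain if there is none. A monotone map on $\Inc(F)$ yields an order $\lhd$ by \emph{sorting}: compare pairs by value, and break ties by any linear extension of $\sqsubseteq$.

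\subsection{The structure and its universal flow}

\begin{lemma}\label{l:amalgam}
The classes $\st K$, $\st K^*$ and $\st W_N$ are Fra\"iss\'e classes with strong amalgamation.
\end{lemma}
\begin{proof}
The classes are hereditary. Let $F_1$ and $F_2$ intersect in a common, possibly empty, substructure $F_0$. Order $F=F_1\cup F_2$ by the transitive closure of the two partial orders. As is well known, this partial order induces the given ones, and every comparison between an element of $F_1$ and an element of $F_2$ passes through $F_0$. If linear extensions are given, any amalgam of the two linear orders on $F$ extends $\prec$.

Suppose that $(x,y)\sqsubseteq(x',y')$, where one pair lies in $\Inc(F_1)$ and the other in $\Inc(F_2)$. There are $a,b\in F_0$ with $x'\preceq a\preceq x$ and $y\preceq b\preceq y'$. Now $a\preceq b$ would give $x'\preceq y'$, and $b\preceq a$ would give $y\preceq x$. So $(a,b)\in\Inc(F_0)$ and $(x,y)\sqsubseteq(a,b)\sqsubseteq(x',y')$. Consequently, monotone maps on $\Inc(F_1)$ and $\Inc(F_2)$ that agree on $\Inc(F_0)$ have a monotone union, which extends to $\Inc(F)$. This settles $\st W_N$.

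For $\st K$ and $\st K^*$, amalgamate the chains $(\Inc(F_i),\lhd)$ over $\Inc(F_0)$ into a non-empty finite chain. Apply the previous paragraph to the two embeddings into this chain, and sort.
\end{proof}

We use a theorem of Hubi\v cka and Ne\v set\v ril \cite[Definition~2.4 and Theorem~2.1]{HN}, which we state for finite structures in a binary relational signature. A structure is \emph{irreducible} if any two distinct elements are related by some relation. A \emph{completion} of $C$ in a class of irreducible structures is a homomorphism from $C$ to a member of the class that is an embedding on each irreducible substructure.

\begin{theorem}[\cite{HN}]\label{t:hn}
Let $\st R$ be a Ramsey class of irreducible structures, and let $\st W\subseteq\st R$ be a hereditary class with strong amalgamation. Suppose that for each $C_0\in\st R$ there is $n$ such that a structure $C$ has a completion in $\st W$ whenever
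\begin{enumerate}
\item[(i)] $C$ has a completion with target $C_0$,
\item[(ii)] every irreducible substructure of $C$ is in $\st W$, and
\item[(iii)] every substructure of $C$ with at most $n$ elements has a completion in $\st W$.
\end{enumerate}
Then $\st W$ is a Ramsey class.
\end{theorem}

\begin{lemma}\label{l:ramsey}
The class $\st K^*$ is Ramsey.
\end{lemma}
\begin{proof}
We first treat $\st W_N$. Let $\st R$ be the class of all finite structures in its signature in which $<$ is a linear order. It is Ramsey by the Ne\v set\v ril--R\"odl theorem \cite{NR}. Given $C_0\in\st R$, put $n=2|C_0|$, and let $C$ satisfy (i)--(iii).

By (i), the relation $<$ of $C$ is acyclic and its directed paths have at most $|C_0|$ vertices. By (ii), it contains the relation $\prec$ of $C$. Extend $<$ to a linear order, and replace $\prec$ by its transitive closure. A pair that carries a weight in $C$ remains incomparable. Otherwise a $\prec$-path joining its elements would induce a substructure of $C$ with no completion in $\st W_N$. If two weighted pairs satisfy $(x,y)\sqsubseteq(x',y')$, this is witnessed by two $\prec$-paths with at most $n$ vertices in total. A completion of the substructure on these vertices preserves $\prec$ and the weights, so $w(x,y)\leq w(x',y')$.

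Thus the weights extend to all incomparable pairs, and we obtain a member of $\st W_N$. The identity map is a completion of $C$ by (ii), because an injective homomorphism between members of $\st W_N$ is an embedding. So $\st W_N$ is Ramsey.

Now let $E,F\in\st K^*$, with $E$ embeddable in $F$, and let $r$ be the number of colours. Put $a=|\Inc(E)|$ and $b=|\Inc(F)|$. Choose $N$ so that every $r$-colouring of the $a$-element subsets of $\{1,\dots,N\}$ has a homogeneous set of size $b$. For an $a$-element set $I$, let $E_I\in\st W_N$ be $E$ weighted by the increasing bijection $(\Inc(E),\lhd)\to I$. Define $F_J$ in the same way for $b$-element sets $J$, and let $F'\in\st W_N$ contain a copy of every $F_J$.

Applying the Ramsey property of $\st W_N$ once for each $I$, we find $C\in\st W_N$ with the following property. For every $r$-colouring of the copies of all the $E_I$ in $C$, there is a copy of $F'$ in which the colour depends only on $I$. Turn $C$ into a member of $\st K^*$ by sorting. Copies of $E_I$ and $F_J$ become copies of $E$ and $F$.

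A colouring of the copies of $E$ in $C$ therefore gives such a copy of $F'$, and with it a colouring of the sets $I$ (arbitrary if $E_I$ does not embed in $F'$). Let $J$ be homogeneous, and take a copy of $F_J$ in this copy of $F'$. Every copy of $E$ inside it is a copy of some $E_I$ with $I\subseteq J$, so they all have the same colour.
\end{proof}

Let $\st P=(P,\prec,\lhd)$ be the Fra\"iss\'e limit of $\st K$. Until the end of Subsection~\ref{ss:weak}, let $G=\Aut(\st P)$ and let $X$ be the space of linear extensions of $(P,\prec)$.

Linear extensions of subposets extend, so the limit of $\st K^*$ has the form $(\st P,<)$ \cite[Proposition~5.2]{KPT}. A finite substructure of $\st P$ with any linear extension embeds in $(\st P,<)$, so by homogeneity of $\st P$ the orbit of $<$ is dense in $X$. By Lemmas~\ref{l:ramsey} and~\ref{l:universal}, \emph{$X$ is a universal Stone flow of $G$}. For $e=(x,y)\in\Inc(P)$, we write $[e]$ for the clopen set of linear extensions that put $x$ before $y$.

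\subsection{Tractable templates satisfy the axiom}

\begin{lemma}\label{l:order}
Inclusion on $\Clop(X)$ extends to an invariant linear order.
\end{lemma}
\begin{proof}
Call a $G$-poset \emph{extendable} if it has an invariant linear extension. If $Q$ is extendable, then so is the poset of its finitely generated down-sets under inclusion. Indeed, for two such down-sets $I\neq J$, each element of $I\setminus J$ lies below a generator of $I$, which again belongs to $I\setminus J$, and likewise for $J\setminus I$. So their symmetric difference has a greatest element in the linear extension. Put $I$ before $J$ if this element lies in $J$. This lexicographic order is linear and invariant, and it extends inclusion. Duals of extendable posets are extendable, so the same holds for finitely generated up-sets. We apply this twice, starting from $\Inc(P)$, which is extendable by $\lhd$.

A \emph{cone} is a non-empty intersection of finitely many sets $[e]$; we count $X$ as a cone. Let a cone $K$ be defined by pairs from a finite set $T\subseteq P$. Then $K$ is the set of linear extensions of the partial order $\prec_K$ generated by $\prec$ and these pairs. Hence the up-set
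\[
I(K)=\{e\in\Inc(P):K\subseteq[e]\}
\]
consists of the pairs $(x,y)\in\Inc(P)$ with $x\prec_Ky$. A chain witnessing $x\prec_Ky$ must use a defining pair, so $x\preceq a\prec_Kb\preceq y$ for some $a,b\in T$. Here $a\preceq b$ would give $x\preceq y$, and $b\preceq a$ would contradict $a\prec_Kb$. Thus $(a,b)\in I(K)$ and $(a,b)\sqsubseteq(x,y)$, so $I(K)$ is finitely generated. The map $K\mapsto I(K)$ is equivariant, injective and order-reversing. Therefore the poset of cones is extendable.

For $U\in\Clop(X)$, let $J(U)$ be the down-set of cones contained in $U$. Its union is $U$, so $U\mapsto J(U)$ is equivariant, injective and monotone. It remains to see that $J(U)$ is finitely generated. Let membership in $U$ depend only on the restriction to a finite set $S$. For $K\in J(U)$, consider the cone
\[
K_S=\bigcap\{[e]:e\in I(K)\cap S^2\}\supseteq K.
\]
The restriction to $S$ of any $\sigma\in K_S$ is a linear extension of $(S,\prec_K)$. So $\sigma$ agrees on $S$ with a member of $K$, and hence $\sigma\in U$. Thus $K_S\in J(U)$, and there are only finitely many cones of this form.
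\end{proof}

The induction step in the next proof is Moore's classical argument for filling horns in a simplicial group.

\begin{lemma}\label{l:measure}
The flow $X$ has an invariant measure with values in $\Z$.
\end{lemma}
\begin{proof}
For $F\in\st K$, let $L(F)$ be the set of linear extensions of $F$, and let $\Z L(F)$ be the free abelian group on it. We construct elements $\mu_F\in\Z L(F)$ that are compatible with isomorphisms and with restriction to substructures, where $\mu_\emptyset$ is the unique element of $L(\emptyset)$. If a clopen set $U$ depends only on the restriction to $F\subseteq P$, we then define $\mu(U)$ as the total coefficient in $\mu_F$ of the restrictions of members of $U$. This is an invariant measure.

Members of $\st K$ are rigid. An automorphism preserves the finite chain $\lhd$, so it fixes every incomparable pair, and the remaining elements form a chain under $\prec$. We may therefore proceed by induction on size, and define $\mu_F$ for one $F$ in each isomorphism class.

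List $F$ as $x_1,\dots,x_n$ along a linear extension. Let $d_i$ denote deletion of $x_i$, and put $\mu_i=\mu_{F\setminus\{x_i\}}$. By induction, $d_j\mu_i=d_i\mu_j$ for $i\neq j$. Let $s_i$ insert $x_i$ into a linear extension immediately before the earliest element that is $\succ x_i$, or at the end if there is none. The result is again a linear extension. Extend both maps linearly. Then $d_is_i$ is the identity, and $d_js_i=s_id_j$ for $j<i$, since in that case $x_j\not\succ x_i$. Define
\[
\nu_0=0,\qquad\nu_i=\nu_{i-1}+s_i(\mu_i-d_i\nu_{i-1}).
\]
We have $d_i\nu_i=\mu_i$. For $j<i$, induction on $i$ gives
\[
d_j\nu_i=\mu_j+s_i(d_j\mu_i-d_i\mu_j)=\mu_j.
\]
So we may take $\mu_F=\nu_n$.
\end{proof}

\subsection{Tractable templates are too weak}
\label{ss:weak}

Condorcet's paradox prevents any invariant measure on $X$ from being non-negative.

\begin{lemma}\label{l:nonamenable}
For no finite $A_0\subseteq P$ is there a $G_{(A_0)}$-invariant finitely additive probability measure on $\Clop(X)$.
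\end{lemma}
\begin{proof}
Let $F$ be the poset on the eleven elements $a$, $b$ and $x_i,u_i,v_i$ for $i\in\Z/3$, generated by
\[
u_i\prec x_i,\qquad u_i\prec a,\qquad x_{i+1}\prec v_i,\qquad b\prec v_i.
\]
The elements $a,b,x_0,x_1,x_2$ form an antichain, and the elements above $u_i$ are $x_i$, $a$ and $v_{i-1}$. So the seven pairs $(a,b)$, $(x_i,x_{i+1})$ and $(u_i,v_i)$ lie in $\Inc(F)$, and
\begin{equation}\label{e:seven}
(x_i,x_{i+1})\sqsubseteq(u_i,v_i)\sqsupseteq(a,b).
\end{equation}
For $j\in\Z/3$ choose a linear extension $\sigma_j$ in which $a<b$ and $x_j<x_{j+1}<x_{j+2}$. Define $\lhd$ by sorting the pairs $(x,y)$ according to the number of $\sigma_j$ that put $x$ before $y$. Each of the seven pairs has a majority, so it comes later in $\lhd$ than its reverse.

Place $F$ above all of $A_0$ in $\prec$, and place $\Inc(F)$ after $\Inc(A_0)$ in $\lhd$. No pair in $\Inc(F)$ is $\sqsubseteq$-comparable with a pair in $\Inc(A_0)$, so the result belongs to $\st K$. Embed it in $\st P$ over $A_0$. The seven pairs have the same quantifier-free type over $A_0$, so they lie in one orbit of $G_{(A_0)}$.

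An invariant probability measure gives the seven corresponding clopen sets the same value. By \eqref{e:seven}, each of the three sets $[(x_i,x_{i+1})]$ then differs from $[(a,b)]$ by a null set. This is impossible, because their intersection is empty and their union is $X$.
\end{proof}

\begin{theorem}[DEF-CSP in $\ZFA(\st P)$]\label{t:example}
The structure $\st P$ is homogeneous and finitely bounded in a finite relational signature, and no open subgroup of $\Aut(\st P)$ is amenable. Moreover:
\begin{enumerate}
\item[(a)] if $\st D$ is tractable, then DEF-CSP($\st D$) and ZFA-CSP($\st D$) hold over $\st P$;
\item[(b)] if $\st D$ is hard, then some solvable instance of $\st D$, definable without parameters, has no $A_0$-equivariant solution for any finite $A_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every open subgroup contains some $G_{(A_0)}$, so by Lemma~\ref{l:nonamenable} it is not amenable. By Lemmas~\ref{l:test}, \ref{l:order} and~\ref{l:measure}, $G$ has the screen property and is $p$-amenable for every $p$. So (a) follows from Theorem~\ref{t:char}.

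For (b), take as variables the functions $X\to D$ that depend only on the restriction to some set of at most three atoms. Impose a relation of $\st D$ on a tuple of variables if it holds pointwise and the whole tuple depends on one such set. This instance has finitely many orbits of variables and constraints, and evaluation at a point of $X$ solves it.

Suppose that it has a $G_{(A_0)}$-invariant solution. For each $S\subseteq P$ with $|S|\leq3$, the solution restricts to a polymorphism $D^{L(S)}\to D$, and Theorem~\ref{t:bop} selects a linear extension of $S$. These choices are compatible with restriction and with $G_{(A_0)}$. Transitivity involves only three elements, so together they form a point of $X$ fixed by $G_{(A_0)}$. The Dirac measure at this point contradicts Lemma~\ref{l:nonamenable}.
\end{proof}

\begin{theorem}[Dichotomy theorem]\label{t:dichotomy}
For a class $\st T$ of templates the following are equivalent:
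\begin{enumerate}
\item $\st T$ contains a hard template;
\item for every countable structure $\st A$, the group $\Aut(\st A)$ is extremely amenable if and only if DEF-CSP($\st D$) holds over $\st A$ for all $\st D\in\st T$;
\item for every finitely bounded homogeneous structure $\st A$ over which DEF-CSP($\st D$) holds for all $\st D\in\st T$, the group $\Aut(\st A)$ has an amenable open subgroup.
\end{enumerate}
\end{theorem}
\begin{proof}
The solutions of a solvable invariant instance form a flow, so extreme amenability implies the axiom for every template. Together with Theorem~\ref{t:necessary}(a) this gives $(1)\Rightarrow(2)$. Extremely amenable groups are amenable, which gives $(2)\Rightarrow(3)$. If (1) fails, then $\st P$ refutes (3).
\end{proof}

\subsection{Every set of primes occurs}

Finally, we show that no prime can be dropped from Theorem~\ref{t:char}.

\begin{theorem}\label{t:primes}
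For every set $\pi$ of primes there is a countable structure over which DEF-CSP($\st D$) holds if and only if $\st D\in\st T_\pi$.
\end{theorem}
\begin{proof}
If $\pi$ contains all primes, take $\st P$. Suppose next that $\pi$ omits exactly one prime $p$. Finite linear orders with a function from increasing pairs to $\F_p$ form a Ramsey Fra\"iss\'e class \cite{NR}. Let $(B,<,f_0)$ be its limit. For $\F_p$-valued functions $h$ on points and $f$ on increasing pairs, write
\[
\delta h(x,y)=h(y)-h(x),\qquad\delta f(x,y,z)=f(x,y)+f(y,z)-f(x,z).
\]
Let $\st B_p=(B,<,\delta f_0)$, which for $p=2$ is the ordered generic two-graph. Put $G_p=\Aut(\st B_p)$ and
\[
X_p=\{f:\delta f=\delta f_0\}=\{f_0+\delta h:h\in\F_p^B\}.
\]
If $h$ has finite support, then $(B,<,f_0+\delta h)$ still has the extension property of the limit. So there is an isomorphism from $(B,<,f_0)$ onto it, and every such isomorphism belongs to $G_p$. This has two consequences. The orbit of $f_0$ is dense in $X_p$, so $X_p$ is universal by Lemma~\ref{l:universal}. Also, $G_p$ is transitive on increasing pairs, by homogeneity and because $\delta h$ can take any value on a given pair.

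The group $G_p$ is not $p$-amenable. Otherwise, integrating $f\in X_p$ against an invariant measure would give an invariant member of $X_p$. It would be constant, and so would $\delta f_0$, which is false. In particular $G_p$ is not extremely amenable.

The space $X_p$ is a coset of a compact group, and $G_p$ acts on it by affine maps, so its Haar measure $\lambda$ is invariant. On clopen sets $\lambda$ takes values in $\Z[1/p]$. Hence $G_p$ is $q$-amenable for every prime $q\neq p$.

For $U\in\Clop(X_p)$, let $S(U)$ be the finite set of coordinates of $h$ on which the condition $f_0+\delta h\in U$ depends. It does not change if $f_0$ is replaced by another member of $X_p$, so $S(gU)=gS(U)$. Membership of $f$ in $U$ is determined by the restriction of $f$ to pairs from $S(U)$. If $S(gU)=S(U)$, then $g$ fixes this finite ordered set pointwise, so $gU=U$. Now compare clopen sets first by $\lambda$, then by a fixed linear order on their orbits, and then lexicographically by the increasing enumeration of $S(U)$. This is an invariant linear order. It extends inclusion because $\lambda$ is positive on non-empty clopen sets. By Lemma~\ref{l:test} and Theorem~\ref{t:single}, $\st B_p$ is as required.

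In general, take the disjoint union of the $\st B_p$, $p\notin\pi$, with a unary predicate for each part. Its automorphism group is $\prod_{p\notin\pi}G_p$. A $G_p$-instance is also an instance for the product, so the axiom fails for templates outside $\st T_\pi$. Let $\st D\in\st T_\pi$, and consider a solvable instance with finitely many orbits. As stabilisers are open, all but finitely many factors act on it trivially. A solution invariant under one factor solves the quotient of the instance by that factor, and the other factors act on this quotient. Repeating this for each of the finitely many factors gives an invariant solution. Lemma~\ref{l:forms} completes the proof.
\end{proof}

\section{Conclusions and further work}
\label{s:conclusions}

The characterisation of extreme amenability in \cite{Prz} holds for a class of templates exactly when the class contains a hard one. Over any countable structure, the axiom for all tractable templates amounts to the screen property together with $p$-amenability for every prime $p$. These conditions do not imply amenability, even for finitely bounded homogeneous atoms.

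We leave two questions open. The structure $\st P$ has a relation of arity four, and we do not know whether a homogeneous example exists in a binary signature. Also, Theorem~\ref{t:single} treats a single tractable template only for groups with the screen property. It would be interesting to determine which screens a given template requires.

\end{document}
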